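# A Short Analysis of Submodular Maximization under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many selection problems ask to maximize a submodular function subject to $k$ matroid constraints and $m$ knapsack constraints. Gu, Bian, and Qian (2023) showed that their algorithm SPROUT approximates this problem within $(1+\epsilon)(k+m+3+2\sqrt{m+1})$ in nearly quadratic time, and within $(1+\epsilon)(k+m+1)$ for monotone functions. Their proof rests on the general analysis of simultaneous greedy algorithms. We give a short proof from the definitions, whose main step counts the optimal elements rejected in one round of the greedy subroutine. It yields their precise guarantee for every enumeration size, with the constant $3$ lowered to $2$. A small change in the count extends the analysis to $k$-systems.

## Introduction

Set functions with diminishing returns, called submodular functions, model tasks such as spreading influence in a network (Kempe, Kleinberg, and Tardos 2003) and summarizing documents (Lin and Bilmes 2011). Maximizing them under constraints is NP-hard, so one looks for fast algorithms with a provable ratio.

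For a monotone function and $k$ matroids, Fisher, Nemhauser, and Wolsey (1978) proved that the greedy algorithm has ratio $k+1$. Feldman and Ward (2026) recently obtained $0.819k+O(\sqrt{k})$ by combining it with local search. Neither result allows knapsack constraints.

Badanidiyuru and Vondrák (2014) handled $m$ additional knapsacks by rejecting elements whose gain per unit cost is below a threshold. For non-monotone functions on $n$ elements, FANTOM (Mirzasoleiman, Badanidiyuru, and Karbasi 2016) uses this device to reach the ratio $(1+\epsilon)(1+1/k)(2k+2m+1)$ with $\tilde O(n^2/\epsilon)$ oracle calls, where $\tilde O$ hides poly-logarithmic factors. Feldman, Harshaw, and Karbasi (2020) reached $(1+\epsilon)(k+2m)+O(\sqrt m)$ in nearly linear time by growing several disjoint solutions simultaneously. Gu, Bian, and Qian (2023) combined that method with partial enumeration, as used by Badanidiyuru et al. (2020). Their algorithm, SPROUT, has ratio $(1+\epsilon)(k+m)+O(\sqrt m)$.

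The proof of this last result depends on the meta-analysis of Feldman, Harshaw, and Karbasi. That analysis constructs, for every iteration and every solution, a set of optimal elements that can still be added. It verifies a list of invariants for these sets and then converts the invariants into a bound on values. The related analysis of two simultaneous solutions by Han et al. (2020) divides the optimum into classes and constructs injections from them into the solutions.

In this paper, we prove the main theorem of Gu, Bian, and Qian (their Theorem 1) for the same algorithm, without such constructions and without invoking any earlier result. We look at the solutions at the end of a single round. An optimal element of large gain that is missing from one solution was either taken by another solution or blocked by a matroid. The augmentation axiom bounds the number of blocked elements, and integrating the resulting count over the threshold gives the bound on values. Table 1 compares the two proofs.

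| Step | Gu, Bian, and Qian (2023) | This paper |
|---|---|---|
| Greedy subroutine | Corollary 54 and Proposition 8 of Feldman, Harshaw, and Karbasi (2020) | One count, Eq. (6) |
| Non-monotonicity | Sampling lemma of Buchbinder et al. (2014) | Subadditivity, Eq. (1) |
| Binary search | Solve for an ideal density and locate it in three cases | One invariant, with no ideal density |
| Final constant | Two cases | One estimate |

*Table 1: The ingredients of the two proofs.*

The new proof also closes a small gap. The sampling lemma requires a non-negative function, and the original proof applies it to the marginal function $f(\cdot\mid A)$, which can be negative. We use only the non-negativity of $f$.

Several of the ideas below are borrowed. Summing rank inequalities over weight levels is the classical way to analyze a single greedy solution (Jenkyns 1976; Korte and Hausmann 1978; Fisher, Nemhauser, and Wolsey 1978). The factor $\max\{k,\ell-1\}$ for $\ell$ solutions is due to Feldman, Harshaw, and Karbasi. The use of disjoint solutions against non-monotonicity goes back to Gupta et al. (2010), and the case split on knapsack overflow to Badanidiyuru and Vondrák. The choice of the enumerated set and part (i) of Lemma 1 follow Gu, Bian, and Qian. Our contribution is to apply the classical count to all solutions at once, and to replace the analysis of the binary search.

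## Preliminaries

Let $\mathcal N$ be a set of $n$ elements and $[m]=\{1,\dots,m\}$. We write $e$ for $\{e\}$, and $f(X\mid B)=f(X\cup B)-f(B)$. A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(e\mid X)\ge f(e\mid Y)$ whenever $X\subseteq Y$ and $e\notin Y$. By telescoping, such a function satisfies

$$f(X_1\cup\dots\cup X_q\mid B)\le\sum_{i=1}^q f(X_i\mid B)\tag{1}$$

for every $B$ and all pairwise disjoint $X_1,\dots,X_q$.

An *independence system* is a non-empty family of subsets of $\mathcal N$ that is closed under taking subsets. Its members are called independent. It is a *matroid* if it satisfies the augmentation axiom: for independent $X,Y$ with $|X|<|Y|$, some $e\in Y\setminus X$ makes $X\cup e$ independent.

**Definition 1 (Feasible Set).** Let $k,m\ge1$. Let $\mathcal I$ be the intersection of $k$ matroids on $\mathcal N$, and let $c_1,\dots,c_m$ be non-negative additive cost functions. A set $S$ is *feasible* if $S\in\mathcal I$ and $c_j(S)\le1$ for all $j\in[m]$.

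**Definition 2 (The Problem).** Given a value oracle for a non-negative submodular function $f$, a membership oracle for $\mathcal I$, and the costs, find a feasible set of maximum $f$-value.

## SPROUT Algorithm

SPROUT (Algorithm 1) tries every feasible set $A$ of size $C$ as a seed. It discards the elements whose gain is large compared with $f(A)$, and runs a binary search over a density $\rho$. For each density, KnapsackSGS (Algorithm 2) grows $\ell$ disjoint extensions of $A$. It also reports, through a flag $E$, whether a knapsack ever prevented an insertion. We call one iteration of its while loop a *round*.

```text
Algorithm 1: SPROUT (Gu, Bian, and Qian 2023), with δ = ε
Input: f, I, c_1, ..., c_m        Parameters: ε, β, γ, C, ℓ

 1: for each feasible A with |A| = C do
 2:    z(S) := f(S | A);   N' := {e ∉ A : z(e) ≤ f(A)/C}
 3:    c(S) := Σ_j c_j(S) / (1 − c_j(A))
 4:    V := max of 0 and all z(e) with e ∈ N' and A ∪ e feasible
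 5:    ρ(b) := β V (1+ε)^b + γ f(A)/C
 6:    b_1 := 1;   b_0 := ⌈(log_2 |N'|)/ε⌉;   record A
 7:    while |b_1 − b_0| > 1 do
 8:       b := ⌊(b_1 + b_0 + 1)/2⌋
 9:       (S, E) := KnapsackSGS(ρ(b))
10:       record A ∪ S;   b_E := b
11: return a recorded set of maximum f-value
```

```text
Algorithm 2: KnapsackSGS(ρ) (Feldman, Harshaw, and Karbasi 2020)

 1: S_1, ..., S_ℓ := ∅;   E := 0;   τ := V
 2: while τ > εV/n do
 3:    for each (e, i) ∈ N' × [ℓ] do
 4:       if e ∉ S_1 ∪ ... ∪ S_ℓ and A ∪ S_i ∪ e ∈ I then
 5:          if z(e | S_i) ≥ max{τ, ρ c(e)} then
 6:             if A ∪ S_i ∪ e is feasible then add e to S_i
 7:             else E := 1
 8:    τ := (1 − ε) τ
 9: return an S_i of maximum z-value, and E
```

The listings correct two misprints in the published pseudocode, in the way its analysis requires. The knapsack test applies to the enlarged solution rather than to the new element alone, and candidates are compared with their seed included. The listings also fix the base of the logarithm and record $A$, which matters only if the search makes no call. If $A$ exhausts a budget, we delete from $\mathcal N'$ the elements of positive cost in that knapsack and omit its term from $c$. If $\mathcal N'=\emptyset$, we take $b_0=0$.

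Throughout, $0<\epsilon\le1/2$. For general $f$ we take $\ell\ge2$ and $\theta=1-1/\ell$. For the monotone guarantee we take $\theta=1$. Put

$$p=\max\{k,\ell-1\},\qquad D=p+1+m,\qquad D'=p+1+(1-\epsilon)m,$$

so that $(1-\epsilon)D\le D'\le D$. The remaining parameters are

$$\beta=(1-\epsilon)(\theta-\epsilon)/D',\qquad \gamma=(p+1)/D'.\tag{2}$$

For $\theta=1-1/\ell$, these are the values chosen by Gu, Bian, and Qian.

### Theoretical Analysis

Theorem 1 gives the guarantee and the running time of SPROUT. It follows from Lemma 1, which bounds the density from above when $E=1$ and from below when $E=0$.

Let $O$ be an optimal solution, $\mathrm{OPT}=f(O)$ and $r=|O|$, and let $\mathcal S$ be the output. As the original proof does, we take $1\le C\le r$. (If $r<C$, trying all smaller sets solves the problem exactly.)

Fix the seed $A$ obtained by picking $C$ elements of $O$ greedily, each with the largest gain over those picked before. From now on $z,\mathcal N',c,V$ refer to this seed. Write

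$$a=f(A),\qquad x=f(\mathcal S)-a\ge0 .$$

For $o\in O\setminus A$, each of the $C$ greedy gains is at least $z(o)$, and they sum to at most $a$. Hence $O\setminus A\subseteq\mathcal N'$. Eq. (1) then gives $\mathrm{OPT}-a\le(r-C)V$. Together with the definition of $\mathcal N'$, this yields

$$V\le a/C,\qquad \mathrm{OPT}-a\le|\mathcal N'|\,V,\qquad \mathrm{OPT}/r\le a/C.\tag{3}$$

**Lemma 1.** *Consider a call that SPROUT makes to KnapsackSGS for the seed $A$, with density $\rho$.*

*(i) If $E=1$, then $\rho\le x+a/C$.*

*(ii) If $E=0$, then $(1-\epsilon)(\theta\,\mathrm{OPT}-m\rho)\le a+(p+1)x$.*

*Proof.* Every insertion has positive gain and SPROUT keeps the best set. Thus $z(S_i)\le x$ throughout the call.

(i) When $E$ is set to $1$, the set $A\cup S_i\cup e$ exceeds a budget, so $c(S_i\cup e)>1$. Every element of $S_i\cup e$ passed the test in line 5. Therefore

$$\rho\le\rho\,c(S_i\cup e)\le z(S_i)+z(e\mid S_i)\le x+a/C.$$

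(ii) Let $S_1,\dots,S_\ell$ be the final sets. For each inserted element $e$, let $g(e)$ be its gain when it was inserted. For $o\in O\setminus A$ and $i\in[\ell]$, put

$$w(o,i)=z(o\mid S_i)-\rho\,c(o)\le V .$$

The sets $S_i$ are disjoint and $f\ge0$, so Eq. (1) gives $\sum_i f(S_i\mid O)\ge f(\bigcup_iS_i\mid O)\ge-\mathrm{OPT}$. For monotone $f$, the sum is at least $0$. In both settings,

$$\theta\,\mathrm{OPT}\le\frac1\ell\sum_i f(O\cup S_i).\tag{4}$$

By Eq. (1) again, $f(O\cup S_i)\le a+x+\sum_{o\in O\setminus A}z(o\mid S_i)$. Since $c(O\setminus A)\le m$, we obtain

$$\theta\,\mathrm{OPT}-m\rho\le a+x+\frac1\ell\sum_{o,i}w(o,i).\tag{5}$$

To bound the last sum, we show that for every $t>\epsilon V/n$,

$$\#\{(o,i):(1-\epsilon)\,w(o,i)\ge t\}\ \le\ p\cdot\#\{e:g(e)\ge t\}.\tag{6}$$

The left side is zero for $t>V$. Otherwise, consider the last round whose threshold $\tau$ is at least $t$, so that $(1-\epsilon)\tau<t$. Let $T_i\subseteq S_i$ be the $i$-th set at the end of that round.

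A pair counted on the left has $z(o\mid S_i)>\tau+\rho\,c(o)$. In particular $o\notin S_i$, and by submodularity the pair would have passed line 5 in this round. As $E=0$, it must have failed line 4. There are two ways to fail.

- *The element $o$ lies in $T_j$ for some $j\ne i$.* There are at most $(\ell-1)\sum_j|T_j\cap O|$ such pairs.
- *The set $A\cup T_i\cup o$ is dependent in some matroid.* Fix $i$ and the matroid. Let $B=A\cup T_i$, and let $Z$ be the set of these elements $o$. The set $Z\cup(B\cap O)\subseteq O$ is independent and contains no element that augments $B$. Hence $|Z|+|B\cap O|\le|B|$, that is, $|Z|\le|T_i\setminus O|$. In total there are at most $k\sum_i|T_i\setminus O|$ such pairs.

The two counts add up to at most $p\sum_i|T_i|$. Every $e\in\bigcup_iT_i$ has $g(e)\ge\tau\ge t$, so Eq. (6) holds.

Now integrate Eq. (6) over $t>\epsilon V/n$. There are at most $\ell n$ pairs, so

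$$(1-\epsilon)\sum_{o,i}w(o,i)-\ell\epsilon V\le p\sum_e g(e)=p\sum_i z(S_i)\le p\ell x .$$

Multiplying Eq. (5) by $1-\epsilon$ and substituting gives

$$(1-\epsilon)(\theta\,\mathrm{OPT}-m\rho)\le(1-\epsilon)(a+x)+px+\epsilon V.$$

Part (ii) follows because $V\le a$. ∎

Gu, Bian, and Qian summarize their guarantee as a ratio of roughly $\big(\frac{1-\epsilon}{k+m+3+2\sqrt{m+1}}+\frac{(1-\epsilon)C}{r}\big)^{-1}$, and give its precise form in their Eq. (2). Eq. (7) below is that precise form, with its second fraction rearranged and with $2$ in place of $3$ in the first denominator.

**Theorem 1.** *Let $P=\max\{\lceil\sqrt{m+1}\rceil,k\}$ and $\ell=P+1$. For the problem in Definition 2, SPROUT returns a feasible set $\mathcal S$ with*

$$f(\mathcal S)\ge\left[\frac{(1-\epsilon)^2(1-2\epsilon)}{k+m+2+2\sqrt{m+1}}+\frac1r\left(C-1+\frac{(1-\epsilon)(P+1)-C(1-\epsilon)^3}{P+1+(1-\epsilon)m}\right)\right]\mathrm{OPT}.\tag{7}$$

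*It makes $\tilde O(Pn^{C+1}/\epsilon)$ oracle calls and $\tilde O(Pmn^{C+1}/\epsilon)$ arithmetic operations. If $f$ is monotone, any $\ell\le k+1$ gives $f(\mathcal S)\ge(1-\epsilon)^3\,\mathrm{OPT}/(k+m+1)$ within the same bounds.*

*In particular, with $C=1$ and error parameter $\epsilon/8$, SPROUT makes $\tilde O(Pn^2/\epsilon)$ oracle calls and has ratio $(1+\epsilon)(k+m+2+2\sqrt{m+1})$, or $(1+\epsilon)(k+m+1)$ for monotone $f$.*

*Proof.* Every recorded set is feasible. Put

$$y=x+a/C,\qquad R=(p+1)x+my=Dy-(p+1)a/C,$$

and note that $R\ge0$.

The binary search for $A$ maintains the invariant $\rho(b_1)\le y$. Indeed, $(1+\epsilon)(\theta-\epsilon)\le1\le m$ implies $(1+\epsilon)\beta+\gamma\le1$, so $\rho(1)\le a/C$ by Eq. (3). Each later update of $b_1$ preserves the invariant by Lemma 1(i). At the end $b_0\le b_1+1$, and therefore

$$(1-\epsilon)\rho(b_0)\le\rho(b_0-1)\le y .$$

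If the final $b_0$ was set by a call with $E=0$, then Lemma 1(ii) gives

$$R\ge(1-\epsilon)\theta\,\mathrm{OPT}-a.\tag{8}$$

Otherwise $b_0$ has its initial value. Since $(1+\epsilon)^{1/\epsilon}\ge2$, we then have $(1+\epsilon)^{b_0}V\ge|\mathcal N'|V\ge\mathrm{OPT}-a$. Substituting this and Eq. (2) into $Dy\ge D'\rho(b_0-1)$ gives

$$R\ge(1-\epsilon)^2(\theta-\epsilon)(\mathrm{OPT}-a).\tag{9}$$

For monotone $f$ and $\ell\le k+1$, we have $\theta=1$ and $D=k+m+1$. Either inequality yields

$$(1-\epsilon)^3\,\mathrm{OPT}\le R+a\le D(x+a)=Df(\mathcal S).$$

For general $f$, we have $p=P$ and $\theta=P/(P+1)$. Let $\mu=(1-\epsilon)(1-2\epsilon)$. Either inequality yields $R\ge\mu\big((1-\epsilon)\theta\,\mathrm{OPT}-a\big)$: for Eq. (8) use $R\ge\mu R$, and for Eq. (9) use $\theta-\epsilon\ge(1-2\epsilon)\theta$. As $f(\mathcal S)=y+(C-1)a/C$, this reads

$$f(\mathcal S)\ge\frac{(1-\epsilon)\mu}{D/\theta}\,\mathrm{OPT}+\left(C-1+\frac{P+1-\mu C}{D}\right)\frac aC .$$

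The coefficient of $a/C$ is non-negative, so Eq. (3) lets us replace $a/C$ by $\mathrm{OPT}/r$. This coefficient is at least the corresponding one in Eq. (7), because $(1-\epsilon)D\le D'\le D$ and $\mu\le(1-\epsilon)^3$. Finally, $\sqrt{m+1}\le P\le k+\sqrt{m+1}$ gives

$$D/\theta=P+m+2+\frac{m+1}{P}\le k+m+2+2\sqrt{m+1}.$$

This proves Eq. (7). For the ratios with $C=1$, drop the second term of Eq. (7), which is non-negative, and use $(1-\epsilon)^3\ge(1-\epsilon)^2(1-2\epsilon)\ge1-4\epsilon$.

It remains to count operations. There are at most $n^C$ seeds, and each needs $O(n)$ oracle calls and $O(mn)$ operations to set up. Each binary search makes $\tilde O(1)$ calls to KnapsackSGS, and each call has $O(\epsilon^{-1}\log(n/\epsilon))$ rounds. A round examines at most $\ell n$ pairs, at a cost of $O(1)$ oracle calls and $O(m)$ operations per pair. Since $\ell\le P+1$, the stated bounds follow. ∎

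## SPROUT for $k$-Systems

Gu, Bian, and Qian left the extension of their technique to $k$-systems as future work. An independence system is a *$k$-system* if, within any subset of $\mathcal N$, the sizes of any two maximal independent subsets differ by a factor of at most $k$. Our proof used matroids only to count the blocked elements, so the extension requires little more.

**Theorem 2.** *Let $\mathcal I$ be a $k$-system, and run SPROUT with $C=1$ and with $p=k+\ell-1$ in the definitions of $D$, $D'$, $\beta$ and $\gamma$. It makes $\tilde O(\ell n^2/\epsilon)$ oracle calls. For $\ell=1+\lceil\sqrt{k+m+1}\rceil$,*

$$f(\mathcal S)\ge\frac{(1-\epsilon)^2(1-2\epsilon)}{k+m+3+2\sqrt{k+m+1}}\,\mathrm{OPT}.$$

*For monotone $f$ and $\ell=1$, we have $f(\mathcal S)\ge(1-\epsilon)^3\,\mathrm{OPT}/(k+m+1)$.*

*Proof.* In the proof of Eq. (6), let $Z_i=\{o\in O:A\cup T_i\cup o\notin\mathcal I\}$. Then $A\cup T_i$ is a maximal independent subset of $A\cup T_i\cup Z_i$, and $A\cup Z_i$ is independent. Hence $1+|Z_i|\le k(1+|T_i|)$.

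Thus Eq. (6) holds with the new $p$, after adding $\ell(k-1)$ to its right side for $t\le V$. After integration, the right side of Lemma 1(ii) grows by $(k-1)V\le(k-1)a$. So Eq. (8) holds with $ka$ in place of $a$, and Eq. (9) is unchanged. In both cases,

$$(1-\epsilon)^2(\theta-\epsilon)\,\mathrm{OPT}\le R+ka\le Df(\mathcal S),\qquad D=k+\ell+m .$$

Taking $\theta=\ell=1$ gives the monotone bound. For general $f$, put $K=k+m+1$ and $q=\ell-1=\lceil\sqrt K\rceil$. Then $\theta-\epsilon\ge(1-2\epsilon)\theta$ and $D/\theta=K+1+q+K/q\le K+2+2\sqrt K$. The oracle calls are counted as before. ∎

For comparison, Li et al. (2022) obtain the ratio $k+1.5556+\frac{13}{9}m+\epsilon$ in nearly quadratic time for monotone functions under these constraints.

## Conclusion

The guarantee of SPROUT follows from one count of rejected optimal elements and one invariant of the binary search. The argument is self-contained, slightly improves the constant, and carries over to $k$-systems. It would be interesting to know whether the coefficient $1$ of $m$ can be kept in nearly linear time, where enumerating all seeds is too expensive.
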